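\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Ros}{\mathscr R}
\newcommand{\col}{\operatorname{col}}

\title{Spare Inputs and the Generic Solvability of Robust Output\\ Regulation for Recurrent Linear Time-Varying Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zha and Zhang showed that one uncertain parameter in a linear time-varying plant can make the error-zeroing inputs span an infinite-dimensional space, so that no finite-dimensional linear internal model exists. We determine when input redundancy generically removes this obstruction.
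Consider plants with $n$ states, $m$ inputs and $p<n$ errors, whose matrices are affine in known recurrent analytic signals, with every coefficient uncertain. The exosystem is smooth, marginally stable and jointly recurrent with these signals.
If the input and output matrices are constant in time, a generic plant has an exact finite-dimensional linear regulator, robust to small changes of all coefficients, if and only if $m\ge p+1$.
Suppose further that the signals solve a polynomial differential equation and have transcendence degree $d$, as sinusoids with $d$ basic frequencies do. Then a time-varying input matrix adds exactly the requirement $n+m\ge 2p+d$, and time-varying input and output matrices add exactly $n\ge p+d$.
When these conditions hold, the error decays exponentially for every plant of the family that the regulator stabilizes. When they fail, no finite-dimensional linear regulator with bounded coefficients works on any open set of parameters, whether or not it uses an internal model.
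We also give a sufficient rank test for structured uncertainty, and an order bound for periodic trigonometric data.
\end{abstract}

\section{Introduction}

For LTI plants, generic solvability of robust output regulation can be read off from the dimensions. If there are at least as many inputs and states as regulated errors, almost every plant admits a finite-dimensional linear regulator. This regulator continues to zero the error under every parameter change that preserves stability~\cite{davison,francis,davisonwang}. With fewer inputs than errors, no such regulator exists. This paper asks what replaces that rule when the coefficients depend on time.

The nominal LTV theory was developed in~\cite{zhang2006,ichikawa}. Robust designs under immersion or separation hypotheses on the error-zeroing input are known for periodic systems~\cite{zhang2009}, systems with periodic jumps~\cite{marconi}, and non-smooth exogenous signals~\cite{niu}. Periodic plants can also be handled by infinite-dimensional regulators~\cite{paunonen}.
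Zha and Zhang~\cite{zha} explained why such hypotheses appear. They proved that a finite-dimensional IM exists exactly when the error-zeroing input has a \emph{finite linear parameterization}. They also showed that one affine parameter in the high-frequency gain or in the zero dynamics can destroy this property. They called this \emph{dimension explosion}, and concluded that linear designs should in general aim at approximate regulation. In~\cite{zha2} they recover exact regulation for a class of minimum-phase plants by a nonlinear adaptive controller.

Both~\cite{zha} and~\cite{zha2} treat one input and one error, so the error-zeroing input is essentially unique. With a spare input there are many error-zeroing inputs. The question is whether one can be selected for each parameter value so that all selections lie in a single finite-dimensional space. For the families studied here, we prove that this is generically possible with \emph{one} spare input. The number of uncertain parameters does not matter, and the complexity of the time variation enters only through a further inequality that involves the plant order.

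Two earlier lines of work are close to this idea. Carnevale, Galeani, Menini and Sassano~\cite{carnevale2016} proved that regulation of a known hybrid plant with periodic jumps is generically solvable with more inputs than outputs, and generically unsolvable for square plants. The robust versions use a structural decomposition of the plant~\cite{carnevale2017} or an estimator of its zero dynamics~\cite{decarolis}. In our setting the nominal square problem may well be solvable, and the spare input is needed for robustness.
Second, Gromov~\cite[Sec.~2.3.8]{gromov} showed that generic underdetermined linear differential operators have differential right inverses; see~\cite{coron} for an application to controllability. We use the same principle, in the module language of~\cite{fliess}. An arbitrary right inverse is not enough here, because denominators that mix time and uncertainty are themselves a source of dimension explosion. The main task is to avoid such denominators.

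The paper makes three contributions.
\begin{enumerate}
\item For three affine families with all coefficients uncertain, we find the exact dimensions for which locally robust regulation is generically solvable (Theorem~\ref{thm-main}). The time variation of the plant is assumed recurrent and analytic. If it enters the input or output matrix, it is also assumed to solve a polynomial differential equation. No minimum-phase or uniform relative degree hypothesis is made.
\item For all other dimensions with $n>p$, we exclude every finite-dimensional linear regulator with bounded coefficients, on every open parameter set. For these families this also rules out the error-driven mechanism left open in~\cite[Rem.~4.2]{zha}.
\item For structured polynomial uncertainty with a suitably invertible high-frequency gain, we give a sufficient rank test that is checked at one time and one parameter value (Corollary~\ref{cor-structured}). For periodic trigonometric data in the largest family, we bound the regulator order explicitly (Proposition~\ref{pr-order}).
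\end{enumerate}

\textit{Notations}: $\Phi_A(t,\tau)$ is the transition matrix of $A(\cdot)$, and $\partial=\mathrm d/\mathrm dt$. The standard basis vectors are $\mathbf e_i$. A pair $(A,C)$ is called observable if no nonzero solution of $\dot x=Ax$ has $Cx\equiv0$ on $\R$. A pair $(A,B)$ is called controllable if $(-A^T,B^T)$ is observable. Dimensions of algebraic sets are complex dimensions.

\textit{Abbreviations}: LTI and LTV stand for linear time-invariant and linear time-varying, IM for internal model, and UES for uniformly exponentially stable.

\section{Problem Formulation}

We study the multivariable system
\begin{equation}\label{sys}
\begin{aligned}
\dot w&=S(t)w,\\
\dot x&=A(t,\mu)x+B(t,\mu)u+P(t,\mu)w,\\
e&=C(t,\mu)x+Q(t,\mu)w,
\end{aligned}
\end{equation}
where $w\in\R^\rho$, $x\in\R^n$, $u\in\R^m$, $e\in\R^p$, and $\mu\in\R^N$ is unknown and constant. Throughout, $\rho\ge1$ and $n>p\ge1$.

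\begin{problem}[Robust Regulation]\label{prob}
Given $\mathcal P\subset\R^N$, find a regulator
\begin{equation}\label{reg}
\dot\xi=F(t)\xi+G(t)e,\qquad u=H(t)\xi,\qquad \xi\in\R^\nu,
\end{equation}
with bounded measurable coefficients such that, for each $\mu\in\mathcal P$,
\begin{enumerate}[(i)]
\item the closed loop with $w=0$ is UES;
\item $e(t)\to0$ as $t\to\infty$, for all initial states.
\end{enumerate}
\end{problem}

The plant depends on time through a known signal $\sigma:\R\to\R^\ell$, whose components are called \emph{channels}. A bounded, uniformly continuous function $\phi$ on $\R$ is \emph{recurrent} if, for all $\varepsilon,h>0$, the set
\[
\Big\{\tau\in\R:\ \sup_{|t|\le h}|\phi(t+\tau)-\phi(t)|<\varepsilon\Big\}
\]
meets every interval of some fixed length. Periodic and almost periodic functions are recurrent.

\begin{assumption}\label{as-s}
$S$ is smooth, each of its derivatives of order $j\ge0$ is bounded, and $\sup_{t,\tau\in\R}\|\Phi_S(t,\tau)\|<\infty$.
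\end{assumption}

\begin{assumption}\label{as-r}
$\sigma$ is nonconstant and extends to a bounded holomorphic function on a strip around $\R$. The pair $(\sigma,S)$ is recurrent.
\end{assumption}

\begin{assumption}\label{as-p}
$\dot\sigma=f(\sigma)$ for a polynomial map $f$.
\end{assumption}

Assumptions~\ref{as-s} and~\ref{as-r} are in force everywhere. Assumption~\ref{as-p} is mentioned where it is used.

Let $X\subset\C^\ell$ be the Zariski closure of $\sigma(\R)$, and put $d=\dim X$. The set $X$ is irreducible, because analytic functions on $\R$ form an integral domain. The number $d\ge1$ is the largest number of algebraically independent channels.

For example, let the channels be the sines and cosines of finitely many frequencies. Then Assumption~\ref{as-p} holds and $d$ is the rank of the frequencies over $\mathbb Q$. Nonconstant periodic orbits of polynomial vector fields are further examples, among them $(\cos t,\sin t,e^{\sin t})$. Products of channels can be appended as new channels without changing $d$.

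We consider three \emph{affine families}, $\mathcal F_A$, $\mathcal F_{AB}$ and $\mathcal F_{ABC}$. In each of them $P$, $Q$ and the matrices named in the subscript have the form
\begin{equation}\label{affine}
\Theta(t,\mu)=\Theta_0+\sum_{i=1}^{\ell}\sigma_i(t)\Theta_i .
\end{equation}
The remaining matrices are constant in time. The vector $\mu$ lists \emph{all} entries of all coefficient matrices, including the constant ones.

The next definition is the LTV version of generic structurally stable regulation.

\begin{definition}[Generic Regulability]\label{def-gr}
A family~\eqref{sys} is \emph{generically regulable} if there is a real-analytic function $\Delta\not\equiv0$ on $\R^N$ with the following property. For each nominal value $\mu^\circ$ with $\Delta(\mu^\circ)\ne0$, there is a regulator~\eqref{reg} with smooth bounded coefficients such that
\begin{enumerate}[(i)]
\item the closed loop is UES at $\mu^\circ$;
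\item $e(t)\to0$ exponentially, from all initial states, for every $\mu\in\R^N$ at which the closed loop is UES.
\end{enumerate}
\end{definition}

The set $\{\Delta\neq0\}$ is open, dense and of full measure. Since the UES property survives small bounded perturbations, such a regulator solves Problem~\ref{prob} on a neighborhood of $\mu^\circ$.

\section{The Threshold for Generic Solvability}

\begin{theorem}[Solvability Threshold]\label{thm-main}
With Assumptions~\ref{as-s}--\ref{as-p} and $n>p$, consider one of the affine families and its condition
\begin{equation}\label{threshold}
\begin{array}{ll}
\mathcal F_A: & m\ge p+1,\\[2pt]
\mathcal F_{AB}: & m\ge p+1\ \text{ and }\ n+m\ge 2p+d,\\[2pt]
\mathcal F_{ABC}: & m\ge p+1\ \text{ and }\ n\ge p+d.
\end{array}
\end{equation}
\begin{enumerate}[(i)]
\item If the condition holds, the family is generically regulable.
\item If it fails, Problem~\ref{prob} has no solution for any $\mathcal P$ with nonempty interior.
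\end{enumerate}
Assumption~\ref{as-p} is used only for part (i) with $\mathcal F_{AB}$ and $\mathcal F_{ABC}$.
\end{theorem}

\begin{proof}
Each family contains all LTI plants of the given size, and hence a controllable and observable member. Part (i) therefore follows from Theorem~\ref{thm-inverse}, Proposition~\ref{pr-finite} and Theorem~\ref{thm-design}. Part (ii) is Theorem~\ref{thm-no}.
\end{proof}

\begin{remark}
For periodic plants with finitely many harmonics, $d=1$, and all three conditions reduce to $m\ge p+1$. The LTI rule $m\ge p$ thus changes by exactly one input. The conditions do not involve the exosystem, which need not be periodic or analytic.
\end{remark}

\begin{remark}
Part (i) concerns generic nominal plants, and it does not prescribe the size of the uncertainty set. This is the robustness notion of~\cite{davison,francis}. The designs in~\cite{zha,zha2} address a prescribed compact set, for which they use the minimum-phase property. Remark~\ref{rm-exceptional} shows that some nominal plants must be excluded.
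\end{remark}

\section{Finite-Dimensional Internal Models via Spare Inputs}

\subsection{Right Inverses That Separate Time from Uncertainty}

Let $\mathcal A_0$ be the real algebra generated by $1$, the channels and all their derivatives. Define
\[
\mathcal A=\{a/c:\ a,c\in\mathcal A_0,\ \inf_t|c(t)|>0\},\qquad
\mathcal O=\mathcal A\otimes_\R\R(\mu).
\]
An element of $\mathcal O$ is a finite sum $\sum_i a_i(t)c_i(\mu)$ with $c_i$ rational. In the terms of~\cite{zha}, it has a finite linear parameterization.

The ring $\mathcal O$ is a localization of the domain $\mathcal A_0[\mu]$. Its field of fractions is denoted by $\mathbb K$. Under Assumption~\ref{as-p} we have $\mathcal A_0=\R[\sigma]$, so $\mathcal O$ is Noetherian. We write $\mathcal O[\partial]$ and $\mathbb K[\partial]$ for the rings of differential operators $\sum_j a_j\partial^j$, in which $\partial a=a\partial+\dot a$. Finally, $\mathcal B$ denotes the algebra generated by $\mathcal A$ and the entries of $\Phi_S(\cdot,0)$ and of all $S^{(j)}$, $j\ge0$. Its elements are bounded, and it is closed under differentiation.

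A family~\eqref{sys} is called \emph{polynomial} if the entries of $A,B,C,P,Q$ belong to $\mathcal A[\mu]$. This covers the three affine families, and also structured uncertainty. A trajectory has zero error exactly when
\begin{equation}\label{ros}
\Ros\begin{bmatrix}x\\u\end{bmatrix}=\begin{bmatrix}Pw\\Qw\end{bmatrix},
\qquad
\Ros=E\partial-T,\quad
E=\begin{bmatrix}I_n&0\\0&0\end{bmatrix},\quad
T=\begin{bmatrix}A&B\\C&0\end{bmatrix}.
\end{equation}

\begin{definition}[Finite Input Space]\label{def-fis}
A finite-dimensional space $\mathcal W\subset\mathcal B^m$ is a \emph{finite input space} if there is a nonzero real polynomial $q$ with the following property. Whenever $q(\mu)\ne0$ and $\dot w=Sw$, equation~\eqref{ros} has a solution on $\R$ with $u\in\mathcal W$.
\end{definition}

\begin{proposition}\label{pr-finite}
If the operator $\Ros$ of a polynomial family has a right inverse over $\mathcal O[\partial]$, the family has a finite input space.
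\end{proposition}

\begin{proof}
Let $\Ros Z=I$, and choose a nonzero polynomial $q(\mu)$ such that $qZ$ has coefficients in $\mathcal A[\mu]$. For $q(\mu)\ne0$, the pair $\col(x,u)=Z\col(Pw,Qw)$ solves~\eqref{ros}. Using $\dot w=Sw$, we obtain a finite sum $q(\mu)u=\sum_\alpha\mu^\alpha R_\alpha(t)w$, where the $R_\alpha$ have entries in $\mathcal B$. Let $\mathcal W$ be the span of the columns of all $R_\alpha\Phi_S(\cdot,0)$.
\end{proof}

The following lemma is the tool for removing denominators that mix $t$ and $\mu$.

\begin{lemma}\label{lm-simple}
The only ideals of $\mathcal O$ closed under differentiation are $0$ and $\mathcal O$.
\end{lemma}

\begin{proof}
See Appendix~\ref{pf-simple}.
\end{proof}

For instance, let $\sigma=(\cos t,\sin t)$ and $b=1+\mu\sin t$. The reciprocal $1/b$ exhibits dimension explosion. Nevertheless $b$ and $\dot b$ together generate $\mathcal O$, because
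\begin{equation}\label{bezout}
(2-b)\,b-\dot b^{\,2}=1-\mu^2 .
\end{equation}
A spare input allows us to use such an identity instead of dividing by $b$.

\subsection{Removing the Zero Dynamics}

For a pair $(A,B)$ over $\mathbb K$, set $B_{[0]}=B$ and $B_{[j+1]}=AB_{[j]}-\dot B_{[j]}$. We say that the pair \emph{passes the rank test} if $[B_{[0]}\ \cdots\ B_{[n-1]}]$ has an $n\times n$ minor that is not identically zero. This is the controllability test of Silverman and Meadows~\cite{silverman}, required at only one point $(t,\mu)$.

\begin{theorem}[Rank Test]\label{thm-rank}
Let $\mathcal K$ be either $\mathcal O$ or $\mathbb K$, and let $A,B,C$ have entries in $\mathcal K$.
\begin{enumerate}[(i)]
\item If $(A,B)$ passes the rank test, then $[\,\partial I-A\ \ B\,]$ has a right inverse over $\mathcal K[\partial]$.
\item Let $r\ge1$. Suppose that $CB_{[j]}=0$ for $0\le j\le r-2$, and that $b=CB_{[r-1]}$ has a right inverse $b^\dagger$ over $\mathcal K$. If $(A-B_{[r]}b^\dagger C,\,B)$ passes the rank test, then $\Ros$ has a right inverse over $\mathcal K[\partial]$.
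\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{pf-rank}.
\end{proof}

\begin{remark}
Consider the normal form $\dot y=A_{11}y+A_{12}\eta+u_1$, $\dot\eta=A_{21}y+A_\eta\eta+B_\eta u_2$, with output $y$. The test in (ii) then asks that the spare input $u_2$ control the zero dynamics $A_\eta$.
A right inverse $b^\dagger$ over $\mathcal O$ exists if $p$ columns of $b$ form a time-invariant matrix that is nonsingular for some $\mu$. It also exists if they form a known matrix whose determinant is bounded away from zero.
\end{remark}

\subsection{Removing the Singularities of the High-Frequency Gain}

In $\mathcal F_{AB}$ and $\mathcal F_{ABC}$, the gain $CB$ is both uncertain and time-varying. Matrices of size $p\times(p+1)$ lose rank in codimension two. For $m=p+1$ and $d\ge2$, one therefore cannot expect $CB$ to have a right inverse over $\mathcal O$. We show that $\Ros$ can have one all the same.

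For a row operator $L=\sum_{j=0}^k v_j\partial^j$, the coefficients of $L\Ros$ form the row $[v_0\ \cdots\ v_k]J_k$. Here $J_k=J_k(T,\dot T,\dots,T^{(k)})$ has the blocks
\begin{equation}\label{Jk}
(J_k)_{ji}=
\begin{cases}
-\binom ji T^{(j-i)},& i\le j,\\
E,& i=j+1,\\
0,& i>j+1,
\end{cases}
\qquad 0\le j\le k,\quad 0\le i\le k+1 .
\end{equation}

\begin{proposition}\label{pr-criterion}
With Assumption~\ref{as-p}, consider a polynomial family with $m\ge p$. Suppose that
\begin{enumerate}[(a)]
\item $\Ros$ has a right inverse over $\mathbb K[\partial]$, and
\item for every $k\ge0$, the maximal minors of $J_k$ generate the unit ideal of $\mathcal O$.
\end{enumerate}
Then $\Ros$ has a right inverse over $\mathcal O[\partial]$.
\end{proposition}

\begin{proof}
See Appendix~\ref{pf-criterion}.
\end{proof}

Condition (b) involves derivatives of every order, while only finitely many coefficients are free. The next lemma shows that the freedom in the constant terms is enough. Let $\mathcal T$ be the space of constant complex matrices with the block form of $T$ in~\eqref{ros}. We identify its elements with triples $(A,B,C)$.

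\begin{lemma}\label{lm-codim}
Let $m\ge p$. Fix $k\ge0$ and $T_1,\dots,T_k\in\mathcal T$. Let $\mathcal Z$ be the set of $T_0\in\mathcal T$ for which the rows of $J_k(T_0,T_1,\dots,T_k)$ are linearly dependent.
\begin{enumerate}[(i)]
\item $\mathcal Z$ has codimension at least $n-p+1$ in $\mathcal T$.
\item Suppose that the $C$-blocks of $T_1,\dots,T_k$ vanish, and fix $C$ of rank $p$. Then $\{(A,B):(A,B,C)\in\mathcal Z\}$ has codimension at least $n+m-2p+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{pf-codim}.
\end{proof}

The second inequalities in~\eqref{threshold} say precisely that these two bounds exceed $d$.

\begin{theorem}\label{thm-inverse}
Let an affine family satisfy its condition in~\eqref{threshold}. For $\mathcal F_{AB}$ and $\mathcal F_{ABC}$, let Assumption~\ref{as-p} hold as well. Then $\Ros$ has a right inverse over $\mathcal O[\partial]$.
\end{theorem}

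\begin{proof}
See Appendix~\ref{pf-inverse}.
\end{proof}

\section{Dimension Explosion Below the Threshold}

As noted in~\cite[Rem.~4.2]{zha}, a vanishing error can have a lasting effect on the state of an LTV regulator. The absence of an IM on the half-line therefore does not by itself exclude regulation. On a window of fixed length this effect tends to zero, and recurrence lets us move such windows back to the origin.

\begin{lemma}\label{lm-window}
Suppose that a regulator of order $\nu$ solves Problem~\ref{prob} for a polynomial family. Then there is a space $V\subset L^2([0,1],\R^m)$ with $\dim V\le\nu$ and the following property. For every $\mu\in\mathcal P$ and every solution $w$ of the exosystem, \eqref{ros} has a solution on $[0,1]$ with $x$ absolutely continuous and $u\in V$.
\end{lemma}

\begin{proof}
See Appendix~\ref{pf-window}.
\end{proof}

\begin{theorem}\label{thm-no}
If an affine family violates its condition in~\eqref{threshold}, then Problem~\ref{prob} has no solution for any $\mathcal P$ with nonempty interior.
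\end{theorem}

\begin{proof}
See Appendix~\ref{pf-no}.
\end{proof}

\begin{remark}\label{rm-exceptional}
In $\mathcal F_{ABC}$, Problem~\ref{prob} is unsolvable on every neighborhood of a plant with constant $C$, whatever the dimensions. To see this, let $\sigma_1$ be nonconstant, and perturb $Q$ if necessary so that $Qw$ is nonzero at $t=0$. Replace $C$ by $(1+\varepsilon\sigma_1)C$. Since $A,B,P$ are unchanged, the states given by Lemma~\ref{lm-window} lie in a finite-dimensional space independent of $\varepsilon$. However, the functions $Cx=-Qw/(1+\varepsilon\sigma_1)$ are linearly independent for distinct small $\varepsilon$. Hence the exceptional set in Definition~\ref{def-gr} cannot be dropped, and the smaller families are not special cases of the largest one.
\end{remark}

\section{Robust Regulator Design}

\subsection{From a Finite Input Space to Exact Regulation}

For a plant with spare inputs, a finite input space usually contains inputs that have no effect on the error. An IM that generates such inputs cannot be stabilized by error feedback. We therefore pass to a subspace, with basis given by the columns of a matrix $\Gamma(t)$, for which the pair
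\begin{equation}\label{aug}
\mathbf A=\begin{bmatrix}A&B\Gamma\\0&0\end{bmatrix},\qquad
\mathbf C=\begin{bmatrix}C&0\end{bmatrix}
\end{equation}
is observable. Let the superscript $\circ$ denote evaluation at $\mu^\circ$. The regulator is
\begin{equation}\label{design}
\begin{aligned}
\dot\xi_1&=(A^\circ+B^\circ K)\xi_1+L_1(e-C^\circ\xi_1),\\
\dot\xi_2&=-L_2(e-C^\circ\xi_1),\\
u&=K\xi_1+\Gamma\xi_2 ,
\end{aligned}
\end{equation}
with the gains $K(t),L_1(t),L_2(t)$ given in~\eqref{gains}.

\begin{theorem}[Exact Regulation]\label{thm-design}
Suppose that a polynomial family has a finite input space $\mathcal W$, and that one of its members is controllable and observable. Then it is generically regulable by~\eqref{design}, with order $\nu\le n+\dim\mathcal W$. The same $\Gamma$ serves for all $\mu^\circ$ with $\Delta(\mu^\circ)\ne0$.
\end{theorem}

\begin{proof}
See Appendix~\ref{pf-design}.
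\end{proof}

\begin{corollary}[Structured Uncertainty]\label{cor-structured}
With Assumptions~\ref{as-s} and~\ref{as-r}, consider a polynomial family that has a controllable and observable member. If it satisfies the hypotheses of Theorem~\ref{thm-rank}(ii) with $\mathcal K=\mathcal O$, then it is generically regulable.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm-rank}(ii), Proposition~\ref{pr-finite} and Theorem~\ref{thm-design}.
\end{proof}

\begin{remark}
The exact designs in~\cite[Thms.~5.1--5.2]{zha} require known zero dynamics, and their stabilizing realization assumes a uniformly observable IM. Corollary~\ref{cor-structured} permits polynomial uncertainty in zero dynamics that a spare input controls. The uniform observability is obtained from recurrence.
\end{remark}

\subsection{An Explicit Order for Periodic Systems}

In the periodic case, the IM can be found by matching finitely many Fourier coefficients.

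\begin{proposition}\label{pr-order}
Let the channels be $\cos j\omega t$ and $\sin j\omega t$ for $1\le j\le\delta$. Let $S$ satisfy Assumption~\ref{as-s} and be a trigonometric polynomial in $\omega t$ of degree at most $\delta$. Consider $\mathcal F_{ABC}$ with $m>p$. For all $\mu$ outside the zero set of a nonzero polynomial, the regulator equations
\begin{equation}\label{RE}
\dot\Pi+\Pi S=A\Pi+BR+P,\qquad 0=C\Pi+Q
\end{equation}
have a trigonometric polynomial solution of degree at most $\delta(n+p)$. The family is generically regulable with
\[
\nu\le n+m\rho^2\big(2\delta(n+p)+1\big).
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{pf-order}.
\end{proof}

\section{Illustrative Example}

The following plant contains both sources of dimension explosion identified in~\cite{zha}:
\[
\dot w=0,\qquad \dot x_1=x_2+u_1,\qquad
\dot x_2=(-1+\mu_1\sin t)x_2+(1+\mu_2\sin t)u_2+w,\qquad e=x_1 .
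\]
Let $\mathcal P$ be a small neighborhood of $\mu=0$.

If only $u_1$ is used, the zero dynamics are $-1+\mu_1\sin t$, and~\cite[Lem.~4.3]{zha} excludes a finite-dimensional IM. If only $u_2$ is used, zero error forces $u_2=-w/(1+\mu_2\sin t)$, and Lemma~\ref{lm-window} excludes every regulator~\eqref{reg}.

With both inputs, identity~\eqref{bezout} leads to
\[
u=\frac{w}{1-\mu_2^2}\,\Gamma(t)\begin{bmatrix}1\\ \mu_2\\ \mu_2^2\\ \mu_1\mu_2\end{bmatrix},
\qquad
\Gamma(t)=\begin{bmatrix}
0&\cos t&\sin t\cos t&0\\
-1&2\sin t-\cos t&0&\sin t\cos t
\end{bmatrix}.
\]
To verify this, write $a=-1+\mu_1\sin t$, $b=1+\mu_2\sin t$ and $c=w/(1-\mu_2^2)$. Then $u_1=cb\dot b$ and $u_2=c(a\dot b-\ddot b+b-2)$. For $x=\col(0,-u_1)$, identity~\eqref{bezout} gives
\[
ax_2+bu_2+w=-c\big(b\ddot b+\dot b^{\,2}\big)=\dot x_2 .
\]
Thus $e\equiv0$ along this trajectory.

It remains to check that~\eqref{aug} is observable at $\mu^\circ=0$. With $w=0$, zero error means $x=\col(0,-u_1)$ and $\dot u_1+u_1+u_2=0$. On the four columns of $\Gamma$, the expression $\dot u_1+u_1+u_2$ equals
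\[
-1,\qquad \sin t,\qquad \cos2t+\tfrac12\sin2t,\qquad \tfrac12\sin2t .
\]
These functions are linearly independent, so~\eqref{aug} is observable. The plant is controllable because $B^\circ=I$.

By Step 2 of Appendix~\ref{pf-design}, the sixth-order regulator~\eqref{design} stabilizes the nominal plant. It then solves Problem~\ref{prob} near $\mu=0$, since all closed-loop solutions approach the zero-error one. Each input alone suffers dimension explosion, whereas the two together need only a constant and two harmonics.

\section{Conclusion and Future Work}

For the affine families studied here, square plants with $n>p$ admit no robust finite-dimensional linear regulator with bounded coefficients. This strengthens the negative conclusion of~\cite{zha}. With one spare input, and subject to the plant-order conditions in~\eqref{threshold}, the classical conclusion returns. A generic plant has a finite-dimensional linear regulator that is exact wherever it is stabilizing.

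Three questions remain open here: the thresholds for $\mathcal F_{AB}$ and $\mathcal F_{ABC}$ without Assumption~\ref{as-p}, the minimal regulator order, and the largest uncertainty sets that a single regulator can cover.

\appendix

\section{Recurrence and Uniform Observability}

The \emph{hull} of a bounded, uniformly continuous function is the closure of its translates under locally uniform convergence. It is compact. We use Birkhoff's theorem~\cite[Ch.~1]{furstenberg}: such a function is recurrent if and only if its hull is a minimal set of the shift flow.

\begin{lemma}\label{lm-rec}
\begin{enumerate}[(i)]
\item Every finite tuple of elements of $\mathcal B$ is recurrent.
\item Let $(A,C)$ be an observable pair with entries in $\mathcal B$. Then there are $h,c>0$ such that $\int_J|Cz|^2\,\mathrm d\tau\ge c|z(t)|^2$ for all solutions of $\dot z=Az$, all intervals $J$ of length $h$, and all $t\in J$.
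\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $\phi=(\sigma,S,\Phi_S(\cdot,0))$. By Assumption~\ref{as-s}, its hull consists of triples $(\sigma',S',\Psi)$ with $\dot\Psi=S'\Psi$ and $\Psi$ invertible. This hull contains a minimal set, which projects onto the hull of $(\sigma,S)$ because the latter is minimal. Hence $(\sigma,S,\Phi_S(\cdot,0)\Psi_0)$ is recurrent for some constant invertible $\Psi_0$, and so is $\phi$.

All derivatives of $\phi$ are bounded. By interpolation, if $\phi(\cdot+\tau)-\phi$ is small enough on a given interval, then so are any finitely many of its derivatives. Each element of $\mathcal B$ is a rational expression in finitely many derivatives of $\phi$, with denominator bounded away from zero. This proves (i).

(ii) By finite dimensionality, the observability Gramian on some interval $[-h_0,h_0]$, based at $0$, is positive definite. By (i) and continuous dependence, the Gramians on $[\tau-h_0,\tau+h_0]$, based at $\tau$, have a common positive lower bound for a set of $\tau$ with bounded gaps. Every interval $J$ of a sufficiently large fixed length contains one of these intervals. Since $A$ is bounded, $|z(\tau)|$ and $|z(t)|$ are uniformly comparable for $\tau,t\in J$.
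\end{proof}

\section{Proofs of the Main Results}

\subsection{Proof of Lemma~\ref{lm-simple}}\label{pf-simple}

We first prove the statement for $\mathcal A$. A nonzero ideal closed under differentiation contains some nonzero $a\in\mathcal A_0$. It then contains $s_k=\sum_{j\le k}(a^{(j)})^2$ for every $k$. It suffices to show that $\inf_t s_k(t)>0$ for some $k$, since $s_k$ is then a unit.

Otherwise there are $t_k$ with $s_k(t_k)<1/k$. The function $a$ is bounded and holomorphic on a strip. By Montel's theorem, a subsequence of $a(\cdot+t_k)$ converges locally uniformly there. The limit and all its derivatives vanish at $0$, so the limit is zero. But $a$ is recurrent and nonzero, so $|a|$ exceeds a fixed positive number somewhere in every interval of some fixed length. This is a contradiction.

Now let $\mathcal J$ be a nonzero ideal of $\mathcal O$ closed under differentiation. Take a nonzero element $\sum_{i=1}^s a_ic_i\in\mathcal J$, with $a_i\in\mathcal A$, $c_i\in\R(\mu)$ and $s$ minimal. The $c_i$ are linearly independent over $\R$. The first coefficients $a_1'$ of all elements $\sum_{i=1}^s a_i'c_i\in\mathcal J$ form a nonzero ideal of $\mathcal A$ closed under differentiation. We may therefore take $a_1=1$. The derivative of our element then has fewer than $s$ terms, so it vanishes. Hence all $a_i$ are constant, and the element is a nonzero member of the field $\R(\mu)$. Thus $\mathcal J=\mathcal O$. \qed

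\subsection{Proof of Theorem~\ref{thm-rank}}\label{pf-rank}

Write $\mathcal D=\mathcal K[\partial]$, and put $\nabla v=Av-\dot v$ for $v\in\mathcal K^n$. As an identity between columns of operators,
\begin{equation}\label{comm}
(\partial I-A)v=v\partial-\nabla v .
\end{equation}

(i) Consider the right $\mathcal D$-module $\mathcal N=(\partial I-A)\mathcal D^n+B\mathcal D^m$. By~\eqref{comm}, $v\in\mathcal N\cap\mathcal K^n$ implies $\nabla v\in\mathcal N$. So $\mathcal N$ contains the columns of every $B_{[j]}$. By Cramer's rule, the ideal $\mathcal J=\{a\in\mathcal K:a\mathcal K^n\subset\mathcal N\}$ contains a nonzero minor. For $a\in\mathcal J$ and $v\in\mathcal K^n$,
\[
\dot a\,v=a\nabla v-\nabla(av)\in\mathcal N .
\]
Hence $\mathcal J$ is closed under differentiation. By Lemma~\ref{lm-simple}, or trivially if $\mathcal K$ is a field, $1\in\mathcal J$. Thus $\mathcal N$ contains the columns of $I_n$, as required.

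(ii) Let $\mathcal N=\Ros\mathcal D^{n+m}$. We say that a matrix lies in $\mathcal N$ if its columns do. By~\eqref{comm}, if $v\in\mathcal K^n$ and $\col(v,0)\in\mathcal N$, then $\col(\nabla v,Cv)\in\mathcal N$. Start from $\col(B,0)\in\mathcal N$ and apply this $r$ times. We obtain $\col(B_{[r]},b)\in\mathcal N$, and therefore $\col(B_{[r]}b^\dagger,I_p)\in\mathcal N$. With $\tilde A=A-B_{[r]}b^\dagger C$, it follows that
\[
\begin{bmatrix}\partial I-\tilde A\\0\end{bmatrix}
=\begin{bmatrix}\partial I-A\\-C\end{bmatrix}
+\begin{bmatrix}B_{[r]}b^\dagger\\I_p\end{bmatrix}C\in\mathcal N .
\]
Part (i), applied to $(\tilde A,B)$, gives $\col(I_n,0)\in\mathcal N$. Subtracting $\col(I_n,0)B_{[r]}b^\dagger$ from $\col(B_{[r]}b^\dagger,I_p)$ gives $\col(0,I_p)\in\mathcal N$. \qed

\subsection{Proof of Proposition~\ref{pr-criterion}}\label{pf-criterion}

The commutator computation below is the one behind Kashiwara's theorem on modules supported on a subvariety~\cite[Sec.~1.6]{hotta}. We give all details.

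Write $\mathcal D=\mathcal O[\partial]$. We must show that the right module $\mathcal M=\mathcal D^{n+p}/\Ros\mathcal D^{n+m}$ is zero. Suppose it is not. Being finitely generated, it has a simple quotient $\Sigma\neq0$. Let $y_i\in\Sigma$ be the image of $\mathbf e_i$. The $y_i$ are not all zero.

By (a), $\Ros Z=I$ for some $Z$ over $\mathbb K[\partial]$, of order $s$ say. Choose $0\ne g\in\mathcal O$ such that $gZ$ has entries in $\mathcal D$. Since $\partial^jg^{s+1}\in g\mathcal D$ for $j\le s$, the matrix $Zg^{s+1}$ also has entries in $\mathcal D$. From $\Ros Zg^{s+1}=g^{s+1}I$ we get $y_ig^{s+1}=0$ for all $i$.

Consider those annihilators in $\mathcal O$ of nonzero elements of $\Sigma$ that contain $g^{s+1}$. As $\mathcal O$ is Noetherian, one of them is maximal, say $\mathfrak p=\{a\in\mathcal O:ya=0\}$. It is nonzero and proper. It is also prime: if $aa'\in\mathfrak p$ and $a\notin\mathfrak p$, then the annihilator of $ya\ne0$ contains $\mathfrak p$ and $a'$, so $a'\in\mathfrak p$. By Lemma~\ref{lm-simple}, there is $h\in\mathfrak p$ with $\dot h\notin\mathfrak p$.

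Let $\mathfrak p\mathcal D$ be the right ideal of operators with all coefficients in $\mathfrak p$. We claim that, for $Y\in\mathcal D$,
\begin{equation}\label{ann}
yY=0\iff Y\in\mathfrak p\mathcal D .
\end{equation}
The implication from right to left is clear. Suppose that $yY=0$ and $Y\notin\mathfrak p\mathcal D$. After deleting the terms with coefficients in $\mathfrak p$, we have $Y=\sum_{j\le k}a_j\partial^j$ with $a_k\notin\mathfrak p$. The derivatives of $h^k$ of order below $k$ belong to $\mathfrak p$, and $(h^k)^{(k)}\equiv k!\,\dot h^k$ modulo $\mathfrak p$. Leibniz's rule gives
\[
Yh^k-k!\,a_k\dot h^k\in\mathfrak p\mathcal D .
\]
Hence $k!\,a_k\dot h^k$ annihilates $y$ and belongs to $\mathfrak p$. This contradicts primality, and~\eqref{ann} follows.

Since $\Sigma$ is simple, $y_i=yL_i$ for some $L_i\in\mathcal D$. Let $L=[L_1\ \cdots\ L_{n+p}]$, and let $k$ now denote its order. The columns of $\Ros$ vanish in $\mathcal M$, so $yL\Ros=0$. By~\eqref{ann}, all coefficients of $L\Ros$ lie in $\mathfrak p$, while some coefficient of $L$ does not. The rows of $J_k$ are thus dependent over the domain $\mathcal O/\mathfrak p$. All maximal minors of $J_k$ then lie in $\mathfrak p$, contrary to (b). \qed

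\subsection{Proof of Lemma~\ref{lm-codim}}\label{pf-codim}

\emph{Step 1: constant coefficients.} Suppose that $T_1=\dots=T_k=0$, and denote the corresponding set by $\mathcal Z^0$. If $T_0\in\mathcal Z^0$, there are $\kappa\le k$ and rows $v_i=(\lambda_i,\zeta_i)\in\C^n\times\C^p$, $0\le i\le\kappa$, not all zero, such that
\begin{equation}\label{chain}
v_iT_0=v_{i-1}E\quad(i\le\kappa),\qquad \lambda_\kappa=0 .
\end{equation}
Here $v_i=0$ for $i<0$. Take $\kappa$ minimal. Then $v_0\ne0$ and $v_\kappa\ne0$.

The rows $\lambda_0,\dots,\lambda_{\kappa-1}$ are independent, by the following classical argument for singular pencils~\cite[Ch.~XII]{gantmacher}. Suppose that $\sum_{j=0}^ha_j\lambda_j=0$ with $h<\kappa$ and $a_h=1$. Then the rows $v_i'=\sum_{j=0}^ha_jv_{i+j-h}$, $i\le h$, satisfy~\eqref{chain} with $h$ in place of $\kappa$, and $v_0'=v_0\ne0$. This contradicts minimality. Since $v_\kappa=(0,\zeta_\kappa)\ne0$, the rows $v_0,\dots,v_\kappa$ are independent too.

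Up to a common factor, such tuples form a variety of dimension $\kappa n+(\kappa+1)p-1$. For a fixed tuple, \eqref{chain} reads
\[
\lambda_iA+\zeta_iC=\lambda_{i-1}\quad(0\le i\le\kappa),\qquad \lambda_iB=0\quad(0\le i<\kappa).
\]
These are $(\kappa+1)n+\kappa m$ independent affine conditions on $T_0$. The matrices with minimal index $\kappa$ therefore form a set of codimension at least
\[
(\kappa+1)n+\kappa m-\big(\kappa n+(\kappa+1)p-1\big)=n-p+1+\kappa(m-p).
\]
This proves (i) for $\mathcal Z^0$.

If $C$ has rank $p$, then $\kappa\ge1$, and the bound is at least $n+m-2p+1$. Changes of state coordinates preserve $\mathcal Z^0$ and act transitively on the matrices $C$ of rank $p$. All fibers over such $C$ thus have the same dimension. This proves (ii) for $\mathcal Z^0$.

\emph{Step 2: arbitrary derivatives.} Let $\varepsilon\ne0$. In~\eqref{Jk}, multiply block row $j$ by $\varepsilon^{j+1}$ and block column $i$ by $\varepsilon^{-i}$. This gives
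\begin{equation}\label{scale}
\operatorname{rank}J_k(T_0,T_1,\dots,T_k)=\operatorname{rank}J_k(\varepsilon T_0,\varepsilon^2T_1,\dots,\varepsilon^{k+1}T_k).
\end{equation}
We may assume that $\mathcal Z\neq\emptyset$. Its asymptotic cone is the set of limits of sequences $\varepsilon_jT_{0,j}$, with $T_{0,j}\in\mathcal Z$ and nonzero complex $\varepsilon_j\to0$. This is the cone over the points at infinity of the projective closure of $\mathcal Z$, so it has the same dimension as $\mathcal Z$. Rank deficiency is a closed condition, so by~\eqref{scale} the cone lies in $\mathcal Z^0$. Hence $\dim\mathcal Z\le\dim\mathcal Z^0$, which proves (i).

In case (ii), the only nonzero block in the last $p$ rows of each block row on the right of~\eqref{scale} is $-\varepsilon C$. Dividing these rows by $\varepsilon$, we may replace $\varepsilon T_0$ by $(\varepsilon A,\varepsilon B,C)$ without changing the rank. The same cone argument in the space of pairs $(A,B)$ proves (ii). \qed

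\subsection{Proof of Theorem~\ref{thm-inverse}}\label{pf-inverse}

\emph{Step 1: the rank test.} Let $B'$ consist of the first $p$ columns of $B$. Take $r=1$ and $b^\dagger=\col((CB')^{-1},0)$. Since $m,n\ge p+1$, each family contains the LTI plant with
\[
C=[\,I_p\ \ 0\,],\qquad B=[\,\mathbf e_1\ \cdots\ \mathbf e_{p+1}\ \ 0\,],\qquad
A\mathbf e_j=\begin{cases}\mathbf e_{j+1},&p<j<n,\\0,&\text{otherwise.}\end{cases}
\]
For this plant $CB'=I_p$, $B_{[1]}b^\dagger=0$, and $(A,B)$ is controllable. Hence $b^\dagger$ is well defined over $\mathbb K$, and the pair $(A-B_{[1]}b^\dagger C,B)$ of the family passes the rank test.

In $\mathcal F_A$, the entries of $b^\dagger$ lie in $\R(\mu)\subset\mathcal O$, and Theorem~\ref{thm-rank}(ii) finishes the proof. In the other two families, that theorem with $\mathcal K=\mathbb K$ gives condition (a) of Proposition~\ref{pr-criterion}.

\emph{Step 2: condition (b).} Fix $k$. By Assumption~\ref{as-p}, the entries of $J_k$ belong to $\R[\sigma][\mu]$. They are therefore polynomial functions on $X\times\C^N$. Let $\mathcal Y\subset X\times\C^N$ be the common zero set of the maximal minors.

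Consider $\mathcal F_{ABC}$ first. Split $\mu=(\mu',\mu'')$, where $\mu'=(A_0,B_0,C_0)$ collects the constant terms. Fix $z\in X$ and $\mu''$. Then the values of $\dot T,\dots,T^{(k)}$ are fixed, and the value of $T$ is a translate of $\mu'$. By Lemma~\ref{lm-codim}(i), the fiber of $\mathcal Y$ over $(z,\mu'')$ has codimension at least $n-p+1$. Thus
\[
\dim\mathcal Y\le d+N-(n-p+1)<N .
\]
Consequently some nonzero $q\in\C[\mu]$ vanishes on $\mathcal Y$.

For $\mathcal F_{AB}$, take $\mu'=(A_0,B_0)$ and use Lemma~\ref{lm-codim}(ii). The part of $\mathcal Y$ where $C$ has rank $p$ has dimension at most $d+N-(n+m-2p+1)<N$. Take a nonzero polynomial in $\mu$ that vanishes on this part, and multiply it by a $p\times p$ minor of $C$. The product $q$ is nonzero and vanishes on all of $\mathcal Y$.

By the Nullstellensatz, a power of $q$ is a combination of the maximal minors with coefficients in $\C[\sigma][\mu]$. The minors are real. Taking the real or the imaginary part, we find a nonzero element of $\R[\mu]$ in the ideal that they generate in $\mathcal O$. This element is a unit. So (b) holds, and Proposition~\ref{pr-criterion} applies. \qed

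\subsection{Proof of Lemma~\ref{lm-window}}\label{pf-window}

By Lemma~\ref{lm-rec}(i), there are $t_j\to+\infty$ along which the translates of $\Phi_S(\cdot,0)$, and of the finitely many time functions occurring in the plant, converge to the original functions uniformly on $[0,1]$. The matrices $U_j(t)=H(t+t_j)\Phi_F(t+t_j,t_j)$ are uniformly bounded on $[0,1]$. Pass to a subsequence such that $U_j\to U$ weakly in $L^2$. Let $V$ be the span of the columns of $U$. It does not depend on $\mu$ or $w$.

Fix $\mu\in\mathcal P$, a solution $w$, and a closed-loop trajectory. The trajectory is bounded for $t\ge0$, and $e\to0$. Variation of constants gives
\[
u(t+t_j)=U_j(t)\xi(t_j)+o(1)\quad\text{uniformly on }[0,1].
\]
Along a further subsequence, $\xi(t_j)\to\xi_*$, and $x(\cdot+t_j)\to x_*$ uniformly by the Arzel\`a--Ascoli theorem. Then $u(\cdot+t_j)\to U\xi_*$ weakly, and $w(\cdot+t_j)\to w$ uniformly. Passing to the limit in the integrated state equation and in the error equation shows that $(x_*,U\xi_*)$ solves~\eqref{ros}. \qed

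\subsection{Proof of Theorem~\ref{thm-no}}\label{pf-no}

Suppose that Problem~\ref{prob} is solvable on a nonempty open set $\mathcal P$, and let $V$ be as in Lemma~\ref{lm-window}. Fix a solution $w$ with $w_1(0)\ne0$. Then $w(t)\ne0$ for all $t$. Number the channels so that $\sigma_1$ is nonconstant.

\medskip
\emph{Case 1: $m\le p$.} By appending inputs that the regulator sets to zero, we may assume $m=p$. On $[0,1]$, write the error as $\Lambda(\mu)(x(0),u)+g(\mu)$. Here $\Lambda(\mu)$ is linear on $\R^n\times V$, and $g(\mu)$ is the response to $w$.

Form the Gram determinant of $g(\mu)$ together with the images under $\Lambda(\mu)$ of a basis of $\R^n\times V$. It is real-analytic in $\mu$ and vanishes on $\mathcal P$, so it vanishes on $\R^N$. Therefore zero error is attainable with $u\in V$ at \emph{every} $\mu$ for which $\Lambda(\mu)$ is injective.

Put $s=n-p+1\ge2$. All three families contain the plants
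\[
\begin{gathered}
\dot x_1=(1+\varepsilon\sigma_1)x_2+w_1,\qquad \dot x_i=x_{i+1}\ \ (1<i<s),\qquad \dot x_{s+j-1}=u_j\ \ (1\le j\le p),\\
e=\col(x_1,x_{s+1},\dots,x_n).
\end{gathered}
\]
For small $\varepsilon$, the conditions $w=0$ and $e\equiv0$ force $x=0$ and $u=0$. So $\Lambda$ is injective at these plants, and each has a zero-error trajectory with $u\in V$ for our fixed $w$. On this trajectory,
\[
x_2=-\frac{w_1}{1+\varepsilon\sigma_1},\qquad x_2^{(s-1)}=u_1 .
\]
The second equation confines $x_2$ to a finite-dimensional space independent of $\varepsilon$. On the other hand, $\sigma_1$ takes infinitely many values on an interval where $w_1\neq0$. The rational functions $z\mapsto1/(1+\varepsilon z)$ are linearly independent for distinct $\varepsilon$, and hence so are the functions $x_2$. This is a contradiction. The last step is the mechanism of~\cite[Lem.~4.1]{zha}.

\medskip
\emph{Case 2: the second inequality fails for $\mathcal F_{AB}$ or $\mathcal F_{ABC}$.}

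\emph{Step 1: a solution that is polynomial in $\mu$.} The family contains an observable LTI plant, so $(-A^T,C^T)$ passes the rank test. Apply Theorem~\ref{thm-rank}(i), take formal adjoints, and clear denominators. This gives operators $Y_1,Y_2$ with coefficients in $\mathcal A[\mu]$, and a polynomial $q_0\ne0$, such that
\[
Y_1(\partial I-A)+Y_2C=q_0(\mu)I .
\]
The trajectories from Lemma~\ref{lm-window} therefore satisfy $q_0(\mu)x=Y_1(Bu+Pw)-Y_2(Qw)$, as distributions on $(0,1)$. Expand the right side in monomials of $\mu$ and use $u\in V$. It follows that the pairs $(x,u)$, for $\mu\in\mathcal P$ with $q_0(\mu)\neq0$, span a finite-dimensional space $\mathcal V$.

In a basis of $\mathcal V$, equation~\eqref{ros} is a finite linear system whose coefficients are polynomial in $\mu$. It is solvable on a nonempty open set. Its matrix and its augmented matrix thus have the same rank over $\R(\mu)$. Hence there are a polynomial $q\ne0$ and a $\mathcal V$-valued polynomial $\mu\mapsto(x_\mu,u_\mu)$ with
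\begin{equation}\label{polysol}
\dot x_\mu=Ax_\mu+Bu_\mu+q(\mu)Pw,\qquad 0=Cx_\mu+q(\mu)Qw .
\end{equation}
By comparison of coefficients, these identities hold for all \emph{complex} $\mu$. The second holds for all $t\in[0,1]$. The first holds on a set $\mathcal I\subset(0,1)$ of full measure that does not depend on $\mu$.

\emph{Step 2: forced zeros of $q$.} We define a $p\times c$ matrix $\Theta(t,\mu)$, with $c\le d+p-1$, such that
\begin{equation}\label{forced}
q(\mu)=0\quad\text{whenever }\ \zeta\,\Theta(t,\mu)=0\ \text{ for some }t\in\mathcal I\text{ and some complex row }\zeta\ne0 .
\end{equation}

For $\mathcal F_{ABC}$, take $\Theta=C$ and $c=n$. If $\zeta C=0$ at $t$, then~\eqref{polysol} gives $q(\mu)\,\zeta Qw=0$ at $t$. This remains true when the constant term $Q_0$ is varied. The factor $\zeta Qw$ is a nonconstant affine function of $Q_0$, so~\eqref{forced} follows.

For $\mathcal F_{AB}$, fix a real $C$ of rank $p$ at which $q$ is not identically zero in the other parameters. From now on $\mu$ denotes those parameters. Let the columns of $\Upsilon$ be a basis of $\ker C$. Take $\Theta=C\,[\,A\Upsilon\ \ B\,]$ and $c=n+m-p$. If $\zeta\Theta=0$ at $t$, then $\zeta CB=0$ and $\zeta CA=\tilde\zeta C$ at $t$, for some row $\tilde\zeta$. Differentiating the second identity in~\eqref{polysol} gives
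\[
q(\mu)\Big(\zeta CPw+\zeta\tfrac{\mathrm d}{\mathrm dt}(Qw)-\tilde\zeta Qw\Big)=0\quad\text{at }t .
\]
Since $\zeta C\ne0$, the bracket is a nonconstant affine function of $P_0$. Again~\eqref{forced} follows.

\emph{Step 3: these zeros are Zariski dense.} In both cases $\Theta$ has the form~\eqref{affine}, and the entries of $\Theta_0,\dots,\Theta_\ell$ are independent linear functions of $\mu$. Include them in a linear coordinate system, and write $\mu=(\beta,\mu'')$, where $\beta\in\C^c$ is the first row of $\Theta_0$. For $z\in\C^\ell$ and $\zeta'\in\C^{p-1}$, the equation
\[
(1,\zeta')\Big(\Theta_0+\sum_iz_i\Theta_i\Big)=0
\]
is equivalent to $\beta=\psi(z,\zeta',\mu'')$, with $\psi$ polynomial. By~\eqref{forced}, $q(\psi(z,\zeta',\mu''),\mu'')=0$ for $z=\sigma(t)$, $t\in\mathcal I$. By analyticity this holds for all real $t$, and hence for all $z\in X$.

Take a smooth point $z\in X$ and $\zeta'=0$. The differential of $\psi$ with respect to $(z,\zeta')$ is a linear map from the $(d+p-1)$-dimensional tangent space of $X\times\C^{p-1}$ to $\C^c$. Up to sign, it is given by the first rows of $\Theta_1,\dots,\Theta_\ell$ and the last $p-1$ rows of $\Theta_0+\sum_iz_i\Theta_i$. These rows can be chosen freely through $\mu''$. Since $c\le d+p-1$, the differential is onto for some $\mu''$.

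The map $(z,\zeta',\mu'')\mapsto(\psi,\mu'')$ is then a submersion at that point, so its image contains an open set. Thus $q\equiv0$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm-design}}\label{pf-design}

\emph{Step 1: the internal model.} For $(x_0,u)\in\R^n\times\mathcal W$, let $\Lambda(\mu)(x_0,u)$ be the error on $\R$ produced by $x(0)=x_0$, the input $u$, and $w=0$. Let $s$ be the largest rank of $\Lambda(\mu)$ over $\mu\in\R^N$.

Finitely many continuous functions on $\R$ are independent exactly when their Gram determinant on some bounded interval is nonzero. In our case these determinants are real-analytic in $\mu$. Hence each of the following holds on a set containing a dense open set: $\Lambda(\mu)$ has rank $s$, the plant is observable, and the plant is controllable. Choose $\mu_*$ at which all three hold.

By observability, $\Lambda(\mu_*)$ is injective on $\R^n\times\{0\}$. So there is a subspace $V\subset\mathcal W$ of dimension $s-n$ such that $\Lambda(\mu_*)$ is injective on $\R^n\times V$. Let the columns of $\Gamma$ be a basis of $V$. Define $\Delta$ as the product of three factors:
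\begin{itemize}
\item the polynomial $q$ from Definition~\ref{def-fis};
\item the Gram determinant of the images under $\Lambda(\mu)$ of a basis of $\R^n\times V$;
\item the determinant of the controllability Gramian.
\end{itemize}
The last two are taken on an interval on which they are nonzero at $\mu_*$. Then $\Delta\not\equiv0$.

Let $\Delta(\mu)\ne0$. Then $(A,B)$ is controllable and~\eqref{aug} is observable. Moreover, $\Lambda(\mu)(\R^n\times V)$ has the maximal dimension $s$, so it equals $\Lambda(\mu)(\R^n\times\mathcal W)$. For every $w$, equation~\eqref{ros} therefore has a solution $(\bar x,\Gamma\vartheta)$ with $\vartheta$ constant. The functions $B\Gamma\vartheta+Pw$ and $C\bar x=-Qw$ are bounded. By Lemma~\ref{lm-rec}(ii) for $(A,C)$ and variation of constants, $\bar x$ is bounded on $\R$.

\emph{Step 2: stabilization.} We use the standard weighted Gramian construction; compare~\cite{ikeda} and~\cite[Prop.~B.2]{zha}. All matrices in this step are evaluated at $\mu^\circ$, where $(A,B)$ is controllable and~\eqref{aug} is observable. Take $\gamma>2\sup_t\|\mathbf A(t)\|$ and set
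\[
\begin{aligned}
W_{\rm o}(t)&=\int_{-\infty}^t e^{-\gamma(t-\tau)}\Phi_{\mathbf A}(\tau,t)^T\mathbf C(\tau)^T\mathbf C(\tau)\Phi_{\mathbf A}(\tau,t)\,\mathrm d\tau,\\
W_{\rm c}(t)&=\int_t^{\infty} e^{-\gamma(\tau-t)}\Phi_A(t,\tau)B(\tau)B(\tau)^T\Phi_A(t,\tau)^T\,\mathrm d\tau .
\end{aligned}
\]
Both matrices are smooth and bounded. They are uniformly positive definite by Lemma~\ref{lm-rec}(ii), applied to $(\mathbf A,\mathbf C)$ and to $(-A^T,B^T)$. They satisfy
\[
\dot W_{\rm o}=-\gamma W_{\rm o}-\mathbf A^TW_{\rm o}-W_{\rm o}\mathbf A+\mathbf C^T\mathbf C,\qquad
\dot W_{\rm c}=\gamma W_{\rm c}+AW_{\rm c}+W_{\rm c}A^T-BB^T .
\]
Choose
\begin{equation}\label{gains}
\mathbf L=\col(L_1,L_2)=W_{\rm o}^{-1}\mathbf C^T,\qquad K=-B^TW_{\rm c}^{-1}.
\end{equation}
The function $z^TW_{\rm o}z$ decays at rate at least $\gamma$ along $\dot z=(\mathbf A-\mathbf L\mathbf C)z$. So does $z^TW_{\rm c}^{-1}z$ along $\dot z=(A+BK)z$.

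With $w=0$ and $z=\col(x-\xi_1,\xi_2)$, the nominal closed loop becomes
\[
\dot z=(\mathbf A-\mathbf L\mathbf C)z,\qquad \dot\xi_1=(A+BK)\xi_1+L_1\mathbf Cz .
\]
This is a cascade of two UES systems with bounded coupling, so it is UES.

\emph{Step 3: regulation.} Let $\mathcal S$ be the open set of $\mu$ for which the closed loop is UES. Fix $w$. For $\mu\in\mathcal S$, the closed loop has a unique solution that is bounded on $\R$, and all solutions approach it exponentially. Denote its error by $e_{\rm ss}(t,\mu)$. The stability constants are locally uniform on $\mathcal S$, so $e_{\rm ss}(t,\cdot)$ is continuous there.

If $\mu\in\mathcal S$ and $\Delta(\mu)\ne0$, then $(x,\xi_1,\xi_2)=(\bar x,0,\vartheta)$ is a bounded closed-loop solution with zero error. Hence $e_{\rm ss}(\cdot,\mu)\equiv0$. Such $\mu$ are dense in $\mathcal S$. By continuity, $e_{\rm ss}\equiv0$ on all of $\mathcal S$. \qed

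\subsection{Proof of Proposition~\ref{pr-order}}\label{pf-order}

The elements of $\mathcal T$ with dependent rows form a set of codimension at least two. Indeed, a left null vector $(\lambda,\zeta)$ with $\lambda\ne0$ imposes $n+m$ conditions and has $n+p-1$ projective parameters. One with $\lambda=0$ imposes $n$ conditions and has $p-1$ parameters. The differences are $m-p+1\ge2$ and $n-p+1\ge2$.

Put $z=e^{\mathrm j\omega t}$. As $\mu$ ranges over $\C^N$, $z^\delta T$ ranges over all $\mathcal T$-valued polynomials in $z$ of degree at most $2\delta$. By the codimension bound, some such polynomial has full row rank at every point of the projective line. Here its value at infinity is the coefficient of $z^{2\delta}$.

Let $\mathscr L(j)$ denote the line bundle of degree $j$ on the projective line. Our polynomial defines a surjection $\mathscr L(0)^{n+m}\to\mathscr L(2\delta)^{n+p}$. Every vector bundle on the projective line is a sum of line bundles~\cite{grothendieck}, so the kernel is $\bigoplus_i\mathscr L(-\kappa_i)$. It embeds in a trivial bundle, so $\kappa_i\ge0$. Comparison of degrees gives $\sum_i\kappa_i=2k$, where $k=\delta(n+p)$.

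Twist the surjection by $\mathscr L(2k)$. Since $H^1(\mathscr L(2k-\kappa_i))=0$, it is onto on global sections. In other words, multiplication by this $T$ maps the trigonometric polynomials of degree at most $k$ onto those of degree at most $k+\delta$.

Now consider, between the corresponding spaces of matrices, the linear map
\[
(\Pi,R)\longmapsto T\begin{bmatrix}\Pi\\R\end{bmatrix}-\begin{bmatrix}\dot\Pi+\Pi S\\0\end{bmatrix}.
\]
It is onto when $T$ is a sufficiently large multiple of the matrix just found. In real bases, its matrix has entries that are real affine functions of $\mu$. Some maximal minor is therefore a nonzero real polynomial $q$. Whenever $q(\mu)\ne0$, the range contains $-\col(P,Q)$, which solves~\eqref{RE}.

Then $(x,u)=(\Pi w,Rw)$ solves~\eqref{ros}. So the columns of $R\,\Phi_S(\cdot,0)$, for all $m\times\rho$ trigonometric polynomials $R$ of degree at most $k$, span a finite input space. Its dimension is at most $m\rho^2(2k+1)$. Theorem~\ref{thm-design} gives the order bound. \qed

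\end{document}
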